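# Maximum Utility at the Cost of Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper gives a polynomial-time binary decision rule that earns essentially as much as the best rule in an arbitrarily misspecified linear or kernel model. The key condition is that the cutoff contains a payoff shock that does not predict the outcome and has a positive, continuously differentiable density. The joint distribution of predictors and outcome is unrestricted. Against index functions of bounded norm, the regret is $O(d\log n/n)$ with $d$ features and $O(n^{-1/2})$ with any bounded kernel. Both rates are optimal, the first up to the logarithm, and the first is beyond the reach of the exact maximum utility estimator. The rule does not use the distribution of the shock, so one forecast serves all such distributions at once. The smoothness condition is nearly necessary. If noisy sparse parities are hard to learn, a positive density that is log-concave or piecewise smooth admits a fixed polynomial rate and running time at every scale if and only if it is continuously differentiable.

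**Keywords:** Agnostic learning, Defensive forecasting, Kernel methods, Maximum utility estimation, Misspecification.

**JEL Classification:** C14, C44, C45, C53

## 1 Introduction

This paper asks whether a decision-maker with a misspecified model can earn, in polynomial time, as much as the best rule in that model. She forecasts a binary outcome $Y$ from predictors $X$ and acts when the forecast exceeds a cutoff $c$ determined by her costs. Following Sun (2024), we treat the cutoff as a variable in its own right. Our focus is on cutoffs that move partly for reasons unrelated to the outcome, as in the following examples.

**Lending with Variable Costs:** A bank predicts default from an applicant's file. Its break-even probability depends on the file, and also on a funding cost that says nothing further about the applicant.

**One Forecast for Many Users:** An agency publishes a storm probability. Each user compares it with a private cost ratio, and the agency does not know how these ratios are distributed.

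Sun (2024) allows the first kind of variable but merges it with the predictors, and leaves the second example outside his framework. We show that this variation changes the complexity of the problem.

The maximum utility (MU) estimator of Elliott and Lieli (2013) and Su (2021) targets the best rule in the model, but computing it is NP-hard. Sun (2024) replaces it with a convex support vector machine. His consistency result applies when the hinge risk approaches its minimum over all measurable functions, and his generalization bound makes no comparison with the best rule in the model. Convex surrogates are known to recover that rule for special model classes (Kitagawa et al. (2023)), or under correct specification and restrictions on the design (Liu et al. (2026)). With a constant cutoff, the general problem is agnostic learning of halfspaces. Under complexity assumptions, this is hard even for methods that may leave the model (Daniely (2016)).

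We obtain three results.

First, if the shock has a positive $C^1$ density, a kernel method matches the best rule in the model with the regret bound and the $O(n^3)$ cost of kernel ridge regression. Its constant does not depend on the dimension, the kernel, or the distribution of $(X,Y)$.

Second, the resulting rates are minimax optimal up to a logarithm. They cannot all be attained inside the model: any method that returns one of the model's rules can suffer regret of order $n^{-1/2}$ with a single feature.

Third, one derivative is the computational threshold, under a standard hardness assumption. A jump in the density rules out every polynomial-time method. A kink forces the polynomial exponent to diverge as the shock shrinks. Normal and logistic shocks therefore fall on one side of the threshold, and Laplace shocks on the other.

The closest algorithmic work is that of Shalev-Shwartz et al. (2011) and Goel et al. (2017). They approximate a nonlinearity to the target accuracy $\epsilon$ by a polynomial and pay exponentially in its degree. Here the nonlinearity is the distribution function $F$ of the shock. Under our assumption, that approach gives a bound of $\exp(O(\epsilon^{-1/2}))$ on time and sample size, or a regret of order $(\log n)^{-2}$. Even for analytic $F$, its dimension-free rate is at best $n^{-1/2}$. Our polynomial has a degree that does not depend on $\epsilon$, and its monomials do not enter the effective dimension.

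We also draw on the forecasting literature. Averaging over cutoffs yields a proper scoring rule (Schervish (1989)), and under misspecification different scoring rules select different parameters (Elliott et al. (2016)). A forecast that competes under many losses at once is an omnipredictor (Gopalan et al. (2022)). For nonconvex losses, existing $n^{-1/2}$ bounds use enumeration or an oracle for the benchmark class (Okoroafor et al. (2025)), or require the benchmark's losses to lie in a reproducing kernel Hilbert space (Vovk (2005), Dwork et al. (2025)). Chernov and Vovk (2009) obtain fast rates for several losses by tracking each expert, which here would require a grid of size exponential in $d$. Our root-finding step is the defensive forecasting device of Vovk et al. (2005). Our potential function adapts the analysis of online least squares in Vovk (2001) and Azoury and Warmuth (2001).

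Some cases are not covered. The shock must have positive density over the range of the model, and it must not predict the outcome. Our constant can also be very large when the shock is small relative to that range. The results concern rates and complexity, and we report no simulations.

Section 2 describes the setting, and Section 3 constructs the rule. Section 4 states the upper and lower bounds. Section 5 concludes, and the Appendix contains the proofs.

## 2 The Basic Setting

### 2.1 The framework

Let $Y\in\{-1,1\}$ and $D=(Y+1)/2$. Taking action $+1$ instead of $-1$ changes utility by $b(D-c)$. The stake $b>0$ is the sum of the false-positive and false-negative losses, and the cutoff $c$ is the share of the false-positive loss in that sum. The shock $\varepsilon$ below is observed when the action is taken. Fix $B>0$.

**Assumption 1** *(i) The cutoff is $c=\Lambda(c_0(X)+\varepsilon)$, where $c_0$ is known and $|c_0|\le B$. (ii) The known link $\Lambda:\mathbb R\to[0,1]$ is continuous and nondecreasing, and there is $\lambda>0$ such that $\Lambda(t)-\Lambda(s)\ge\lambda(t-s)$ for $-B\le s\le t\le B$. (iii) $\mathcal K$ is a measurable kernel with $\mathcal K(x,x)\le1$ and a separable reproducing kernel Hilbert space (RKHS) $\mathcal H$.*

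**Assumption 2** *For every Borel set $A\subseteq[-2B,2B]$,*
$$E[b\,1\{\varepsilon\in A\}\mid X,Y]=b_0(X)\int_A w(v,c_0(X))\,dv .$$
*The function $b_0$ is known and takes values in $[0,1]$. The function $w(v,\gamma)$ is unknown and positive on $[-2B,2B]\times[-B,B]$, and $w$, $\partial_vw$, $\partial_\gamma w$ and $\partial_v\partial_\gamma w$ are continuous there.*

The leading case has $b=b_0(X)$ and a shock that is independent of $(X,Y)$ with a positive $C^1$ density $f$. Then $w=f$.

The stake may also move with the shock. Suppose the false-negative loss is $\psi_1(X)\le 1$ and the false-positive loss is $\psi_0(X)\exp(\varepsilon)$. Then $\Lambda$ is logistic, $c_0=\log(\psi_0/\psi_1)$, $b_0=\psi_1$, and $w(v,\gamma)=[1+\exp(\gamma+v)]f(v)$.

### 2.2 Utility Maximizing Actions

A score $t$ prescribes action $+1$ when $t\ge c_0(X)+\varepsilon$. The model is the set of scores
$$\mathcal H_B=\{h\in\mathcal H:\|h\|\le B\},$$
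all of which satisfy $|h(x)|\le B$. With a logistic link, these rules compare a logit forecast with the cutoff. With a linear link, they have the form used by Sun (2024), normalized so that the cutoff has a unit coefficient.

We measure the utility of an action rule $a$ relative to the score zero:
$$\mathbb U(a)=E\big[b(D-c)\big(1\{a=1\}-1\{c_0(X)+\varepsilon\le0\}\big)\big].\tag{1}$$
We use the same symbol for a score and the rule it induces. The regret is
$$R(a)=\sup_{h\in\mathcal H_B}\mathbb U(h)-\mathbb U(a).$$
It can be negative for a rule outside the model.

Under Assumptions 1 and 2, any score $h$ with values in $[-B,B]$ has $\mathbb U(h)=E\,u(h(X),X,D)$, where
$$u(t,x,D)=b_0(x)\int_0^t[D-\Lambda(\tau)]\,w(\tau-c_0(x),c_0(x))\,d\tau.\tag{2}$$
This function is generally not concave in $t$. Averaging over the shock thus smooths the MU criterion but leaves a nonconvex problem.

## 3 Balanced-vote Decision Making

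### 3.1 A Polynomial Bound on Forgone Utility

For a forecast $p\in[0,1]$, let $s(p)$ be the point of $[-B,B]$ at which $\Lambda$ is closest to $p$. The map $s(\cdot)$ is $1/\lambda$-Lipschitz. For a pair $\xi=(x,p)$, write
$$s=s(p),\qquad \gamma=c_0(x),\qquad \alpha=s-\gamma .$$

**Lemma 1** *Let Assumptions 1 and 2 hold, and let $\eta=\lambda\min w/4$. There is a polynomial $r$ in three variables, depending only on $(B,\lambda,w)$, with the following property. For all $x$, $p\in[0,1]$, $t\in[-B,B]$ and $D\in\{0,1\}$,*
$$u(t,x,D)-u(s,x,D)\le b_0(x)\big[(D-p)(t-s)\,g(\alpha,\gamma,t)-\eta(t-s)^2\big],\tag{3}$$
*where $g(\alpha,\gamma,t)=w(\alpha,\gamma)+(t-s)\,r(s,\gamma,t)$ and $s=\alpha+\gamma$.*

The right side of (3) is a polynomial of fixed degree in $t$, and there is no additive approximation error. A competitor that departs from our score pays a quadratic penalty, and this penalty absorbs an error of constant size in the second-order Taylor coefficient.

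### 3.2 The Decision Rule

Define two kernels on pairs $\xi=(x,p)$:
$$\mathcal G(\xi,\tilde\xi)=\sqrt{b_0(x)b_0(\tilde x)}\,\big[\mathcal K(x,\tilde x)+s\tilde s/B^2\big],$$
$$\mathcal L(\xi,\tilde\xi)=\exp\big\{\mathcal K(x,\tilde x)-1-\big(|\alpha-\tilde\alpha|+|\gamma-\tilde\gamma|\big)/B\big\}.$$
The first is a weighted version of Sun's augmented kernel, with the candidate score in place of the cutoff.

Fix $\mu\ge1$ and process the $n$ observations in order. Suppose that the forecasts $p_j$, and hence the pairs $\xi_j=(X_j,p_j)$, have been chosen for $j<i$. Form the ridge weights
$$\pi(\xi)=\big[(\mathcal G(\xi_j,\xi_l))_{j,l<i}+\mu I\big]^{-1}(\mathcal G(\xi_j,\xi))_{j<i}$$
and the vote
$$\mathbb S_i(x,p)=\sum_{j<i}\pi_j(\xi)\,\mathcal L(\xi,\xi_j)\sqrt{b_0(X_j)}\,(D_j-p_j).$$

The vote is continuous in $p$. If $\mathbb S_i(x,0)\le0$, set $p_i(x)=0$. Otherwise, if $\mathbb S_i(x,1)\ge0$, set $p_i(x)=1$. In the remaining case, use bisection to find $p_i(x)$ with $|\mathbb S_i(x,p_i(x))|\le1/n$. In all three cases,
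$$(D-p_i(x))\,\mathbb S_i(x,p_i(x))\le1/n\quad\text{for } D\in\{0,1\}.\tag{4}$$
Set $p_i=p_i(X_i)$ and continue.

For out-of-sample decisions, draw $\hat\imath$ uniformly from $\{1,\dots,n\}$ and use the score $\hat s(x)=s(p_{\hat\imath}(x))$.

Like the support vector rule, this is a voting scheme. Each past observation casts a weighted vote based on its residual, and the forecast is placed where the votes balance. The construction uses neither $w$ nor the polynomial in Lemma 1.

## 4 Theoretical results

### 4.1 Finite Sample Regret Bound

Let $\mathbf K=(\mathcal K(X_i,X_j))_{i,j\le n}$, and define
$$\mathcal V_n(\mu)=\mu+\log(1+n)+\log\det(I+\mathbf K/\mu).$$

**Theorem 2** *Let Assumptions 1 and 2 hold. There is a constant $C$, depending only on $(B,\lambda,w)$, such that the following statements hold.*

*(i) For every sequence $(X_i,Y_i)_{i\le n}$ and every $h\in\mathcal H_B$,*
$$\sum_{i=1}^n\big[u(h(X_i),X_i,D_i)-u(s(p_i),X_i,D_i)\big]\le C\,\mathcal V_n(\mu).$$

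*(ii) For an i.i.d. sample from any distribution of $(X,Y)$, we have $E\,R(\hat s)\le C\,E\mathcal V_n(\mu)/n$. In particular,*
$$E\,R(\hat s)\le\frac{4C\,d\log(1+n)}{n}\quad\text{if }\dim\mathcal H=d\ge 1\text{ and }\mu=1,$$
$$E\,R(\hat s)\le\frac{3C}{\sqrt n}\quad\text{for every kernel, if }\mu=\sqrt n .$$

*(iii) Training takes $O(n^3)$ arithmetic operations and $O(n^2)$ evaluations of $\mathcal K$. A new decision takes $O(n^2)$ operations and $O(n)$ evaluations.*

Part (i) holds path by path, so it covers dependent and nonstationary data. Because the forecasts do not depend on $w$, the same forecasts satisfy the bound for every admissible $w$. In the storm example, each smooth population of users does essentially as well as it would with the model's parameters chosen for that population alone.

The theorem has a consequence outside decision theory. Let $b=1$ and $c_0=0$, and let $\varepsilon$ be independent of $(X,Y)$ with distribution function $\Lambda$. Then (2) equals $\frac12[(D-\Lambda(0))^2-(D-\Lambda(t))^2]$, which gives the next result.

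**Corollary 3** *Let $\Lambda$ be a continuous distribution function that is $C^2$ with $\Lambda'>0$ on $[-2B,2B]$. For every distribution of $(X,Y)$,*
$$E\,[D-\Lambda(\hat s(X))]^2\le\inf_{h\in\mathcal H_B}E\,[D-\Lambda(h(X))]^2+2C\,E\mathcal V_n(\mu)/n .$$

Thus a single neuron with any such activation can be learned agnostically, to optimal squared error plus $\epsilon$, from $O(\epsilon^{-2})$ observations in polynomial time.

### 4.2 Optimality of the Rates

The lower bounds use a *reference design*. The link is logistic, $B=b=1$, the kernel is linear on the unit ball of $\mathbb R^d$, and $c_0$ is constant. The shock is independent of $(X,Y)$ and has distribution function $F$. Methods may know $F$.

**Proposition 4** *Consider the reference design.*

*(i) Let $c_0=0$ and $n\ge d^2$, and let $F$ have a density that is at least $\underline f$ on $[-1,1]$. Every method has expected regret at least $\lambda\underline f\,d/(8n)$ for some distribution of $(X,Y)$.*

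*(ii) Let $d=1$, $c_0=1/2$ and $\varepsilon=\sigma\varepsilon_0$, where $\varepsilon_0$ is any random variable and $\sigma>0$ is sufficiently small. For every $n$, every method that returns a member of $\mathcal H_B$ has expected regret at least $1/(192\sqrt n)$ for some distribution of $(X,Y)$.*

Taking $d=\lfloor\sqrt n\rfloor$ in part (i) shows that the dimension-free rate is optimal. Part (ii) applies to the exact MU estimator, including when the shock is normal.

### 4.3 Necessity of a Smooth Cutoff

Let $S$ be a uniformly random $k$-subset of $\{1,\dots,d\}$. A noisy parity example is a pair $(\zeta,Y)$, where $\zeta$ is uniform on $\{-1,1\}^d$ and $Y$ equals $\prod_{j\in S}\zeta_j$ with its sign reversed independently with probability $1/4$.

**Assumption 3** *For every $A$ there is $k\ge3$ such that, for all sufficiently large $d$, no randomized circuit of size $d^A$ recovers $S$ from independent examples with probability at least $1/2$.*

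This is the nonuniform form of the sparse noisy parity conjecture. The best known algorithms take time $d^{\Theta(k)}$ (Valiant (2015)). Klivans and Kothari (2014) and Goel et al. (2017) use the problem to prove hardness for halfspaces and rectified linear units, and our reduction is modeled on theirs.

**Definition 5** *In the reference design, $F$ is $m$-tractable, for $m\ge1$, if the following holds for some $C<\infty$. For all $n$, $d$ and $c_0\in[-1,1]$, there is a randomized circuit of size at most $C(nd)^m$ that maps a training sample and a new pair $(X,\varepsilon)$ to an action. Its expected regret is at most $Cd^mn^{-1/m}$ for every distribution of $(X,Y)$ on $\{\pm d^{-1/2}\}^d\times\{-1,1\}$.*

The circuit may depend on $F$ in any way, and it reads finitely many digits of each shock. Its rule need not belong to the model. Define
$$\Delta_\delta^kF(v)=\sum_{j=0}^k(-1)^{k-j}\binom kjF(v+j\delta).$$

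**Proposition 6** *Let Assumption 3 hold. For every $m$ and every integer $q\ge1$, there is $k=k(m,q)\ge3$ with the following property. If $F$ is $m$-tractable, then for all sufficiently small $\delta>0$ and all $[v,v+k\delta]\subseteq[-1,1]$,*
$$|\Delta^k_\delta F(v)|\le2^kk\delta\,[F(v+k\delta)-F(v)]+\delta^q.\tag{5}$$

An efficient algorithm therefore forces $F$ to be regular, although no regularity has been assumed.

**Theorem 7** *Let Assumption 3 hold.*

*(i) Suppose $F$ is $m$-tractable for some $m$. Then $F$ has a continuous density on $(-1,1)$, with modulus of continuity $O(\delta\log(1/\delta))$ on compact subintervals. Moreover, if $F(v)=0$ at some $v\in(-1,1)$, then $F(v+\delta)=O(\delta^q)$ for every $q$.*

*(ii) Suppose there is one $m$ such that $F_0(\cdot/\sigma)$ is $m$-tractable for every $\sigma\in(0,1]$. Then $F_0$ has a continuous density $f_0$ on $\mathbb R$, and $\Delta^3_\delta F_0=o(\delta^2)$ uniformly on compact sets. In particular, the one-sided derivatives of $f_0$ agree wherever both exist.*

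Part (i) excludes atoms, jumps in the density, and square-root cusps. It also excludes a support edge at which the density vanishes like a power, so positivity cannot simply be dropped from Assumption 2. The condition in part (ii) is an integrated form of smoothness in the sense of Zygmund (1945).

**Corollary 8** *Let Assumption 3 hold. Let $F_0$ have a density that is bounded away from zero on compact sets and is either log-concave or piecewise $C^1$. The following are equivalent.*

*(a) There is one $m$ such that $F_0(\cdot/\sigma)$ is $m$-tractable for every $\sigma\in(0,1]$.*

*(b) The density has a continuously differentiable version.*

*When they hold, the balanced-vote rule has expected regret $O(d\log n/n)$ at every scale $\sigma$.*

Here piecewise $C^1$ means $C^1$ up to the endpoints of each interval in a locally finite partition. The constants may depend on $\sigma$ in any way. The Laplace density fails (b). Hence, under Assumption 3, Theorem 2 cannot be extended from $C^1$ to Lipschitz densities, even with a slower fixed polynomial rate and a longer fixed polynomial running time.

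## 5 Conclusion

Under misspecification, utility maximization has seemed to require a choice between the right criterion and a tractable one. A smooth payoff shock removes that choice, provided the decision-maker is willing to use a forecast from outside the model. One forecast then competes with the best rule for every smooth distribution of cutoffs, at the rates of ridge regression.

Three questions remain open. Our upper and lower bounds leave a gap for densities that are smooth in Zygmund's sense but not $C^1$. For a small Laplace shock, we do not know whether some polynomial exponent depending on $\sigma$ suffices. Finally, we have not determined the best dependence of the constant on $B$ and $\sigma$.

## 6 Appendix of Proofs

**Proof of Lemma 1.** By (2), the left side of (3) equals $b_0(x)$ times
$$(D-p)\int_s^tw(\tau-\gamma,\gamma)\,d\tau-\int_s^t[\Lambda(\tau)-p]\,w(\tau-\gamma,\gamma)\,d\tau.\tag{6}$$

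If $t>s$, then $s<B$, so $p\le\Lambda(s)$ and $\Lambda(\tau)-p\ge\lambda(\tau-s)$ on $[s,t]$. If $t<s$, then $s>-B$, so $p\ge\Lambda(s)$ and $p-\Lambda(\tau)\ge\lambda(s-\tau)$ on $[t,s]$. In both cases, the second integral in (6) is at least
$$\lambda(\min w)(t-s)^2/2=2\eta(t-s)^2 .$$

By Taylor's formula, the first integral equals $(t-s)w(\alpha,\gamma)+(t-s)^2r_0(s,\gamma,t)$, where
$$r_0(s,\gamma,t)=\int_0^1(1-\rho)\,\partial_vw\big(s-\gamma+\rho(t-s),\gamma\big)\,d\rho .$$
The function $r_0$ is continuous on $[-B,B]^3$. By the Weierstrass theorem, some polynomial $r$ satisfies $|r-r_0|\le\eta$ there. Since $|D-p|\le1$, replacing $r_0$ by $r$ changes (6) by at most $\eta(t-s)^2$. This gives (3). ■

**Proof of Theorem 2.** Part (i). The argument has three steps.

*Step I: Write the bound as a bilinear form.* Let $\phi(x)=\mathcal K(x,\cdot)$. In $\mathcal H\oplus\mathbb R$, define
$$z(\xi)=\sqrt{b_0(x)}\,(\phi(x),-s/B),\qquad\vartheta=(h,B).$$
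Then $z$ is a feature map for $\mathcal G$, and
$$\|z\|^2\le2,\qquad \|\vartheta\|^2\le2B^2,\qquad \langle\vartheta,z(\xi)\rangle=\sqrt{b_0(x)}\,(h(x)-s).$$

Let $\mathcal W$ be the RKHS of $\exp\{-(|\alpha-\tilde\alpha|+|\gamma-\tilde\gamma|)/B\}$ on $[-2B,2B]\times[-B,B]$, with canonical feature map $\chi$. On an interval, the RKHS of the exponential kernel is the first-order Sobolev space, and a product kernel generates the tensor product of the two spaces (Berlinet and Thomas-Agnan (2004)). Thus $\mathcal W$ contains every function with continuous first partial derivatives and a continuous mixed derivative.

Expand $g(\alpha,\gamma,t)=\sum_{j=0}^Jg_j(\alpha,\gamma)t^j$. The coefficient $g_0$ is $w$ plus a polynomial, and the other coefficients are polynomials. Hence each $g_j$ belongs to $\mathcal W$. Define
$$\Psi(\xi)=e^{-1/2}\bigoplus_{j\ge0}\frac{\chi(\alpha,\gamma)\otimes\phi(x)^{\otimes j}}{\sqrt{j!}},\qquad
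\Theta=e^{1/2}\bigoplus_{j=0}^J\sqrt{j!}\;g_j\otimes h^{\otimes j}.$$
Then $\Psi$ is a feature map for $\mathcal L$, $\|\Psi\|\le1$, and $\langle\Theta,\Psi(\xi)\rangle=g(\alpha,\gamma,h(x))$. Also,
$$\|\Theta\|^2\le G^2:=e\sum_{j=0}^Jj!\,B^{2j}\|g_j\|_{\mathcal W}^2,$$
and $G$ depends only on $(B,\lambda,w)$.

Put
$$z_i=z(\xi_i),\qquad y_i=\sqrt{b_0(X_i)}\,(D_i-p_i)\Psi(\xi_i),\qquad A_i=\mu I+\sum_{j\le i}z_j\otimes z_j .$$
Let $M$ be the finite-rank operator $y\mapsto\sum_{i\le n}\langle y,y_i\rangle z_i$. By Lemma 1, the sum in part (i) is at most
$$\sum_{i=1}^n\big[\langle\vartheta,z_i\rangle\langle\Theta,y_i\rangle-\eta\langle\vartheta,z_i\rangle^2\big]
=\langle\vartheta,M\Theta\rangle-\eta\langle\vartheta,A_n\vartheta\rangle+\eta\mu\|\vartheta\|^2 .$$
Completing the square in $\vartheta$ bounds this by
$$\frac{\|A_n^{-1/2}M\Theta\|^2}{4\eta}+2\eta\mu B^2\le\frac{G^2}{4\eta}\,T_n+2\eta\mu B^2,\tag{7}$$
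where
$$T_i=\sum_{j,l\le i}\langle z_j,A_i^{-1}z_l\rangle\langle y_j,y_l\rangle .$$
The inequality in (7) holds because $T_n$ is the squared Hilbert–Schmidt norm of $A_n^{-1/2}M$.

*Step II: Bound the potential $T_n$.* Let $\ell_i=\langle z_i,A_{i-1}^{-1}z_i\rangle$. The ridge weights at step $i$ satisfy $\pi_j(\xi_i)=\langle z_j,A_{i-1}^{-1}z_i\rangle$. Let $\hat y_i=\sum_{j<i}\pi_j(\xi_i)y_j$.

Apply the Sherman–Morrison formula to $A_i^{-1}$. The terms of $T_i$ with $j,l<i$ sum to $T_{i-1}-\|\hat y_i\|^2/(1+\ell_i)$. Those with exactly one index equal to $i$ sum to $2\langle y_i,\hat y_i\rangle/(1+\ell_i)$. The remaining term is $\ell_i\|y_i\|^2/(1+\ell_i)$. Hence
$$T_i-T_{i-1}=\frac{2\langle y_i,\hat y_i\rangle+\ell_i\|y_i\|^2-\|\hat y_i\|^2}{1+\ell_i}.$$
By (4),
$$\langle y_i,\hat y_i\rangle=\sqrt{b_0(X_i)}\,(D_i-p_i)\,\mathbb S_i(X_i,p_i)\le1/n .$$
Since $\|y_i\|\le1$, the increment is at most $2/n+\log(1+\ell_i)$. Summing and using the matrix determinant lemma gives
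$$T_n\le2+\log\det(I+\mathbf G/\mu),\qquad\mathbf G=(\mathcal G(\xi_i,\xi_j))_{i,j\le n}.\tag{8}$$

*Step III: Return to the original kernel.* Let $\mathbf s=(s(p_i))_{i\le n}$, $\mathbf N=\mathbf K+\mathbf s\mathbf s'/B^2$ and $\mathbf b=\operatorname{diag}(b_0(X_i))$. Then $\mathbf G=\mathbf b^{1/2}\mathbf N\mathbf b^{1/2}$ and $\mathbf b\preceq I$. Therefore
$$\det(I+\mathbf G/\mu)=\det(I+\mathbf N^{1/2}\mathbf b\mathbf N^{1/2}/\mu)\le\det(I+\mathbf N/\mu)\le(1+n/\mu)\det(I+\mathbf K/\mu).$$
Together with (7), (8) and $\mu\ge1$, this proves part (i) with $C=2\eta B^2+G^2/(2\eta)$.

Part (ii). The function $p_i(\cdot)$ depends only on the first $i-1$ observations. Hence
$$E\,u(s(p_i),X_i,D_i)=E\,\mathbb U\big(s(p_i(\cdot))\big).$$
Take expectations in part (i) for a fixed $h$, divide by $n$, and take the supremum over $h$.

For the two special cases, note that $\operatorname{tr}\mathbf K\le n$. So $\log\det(I+\mathbf K/\mu)\le n/\mu$ for every kernel. When $\mathbf K$ has rank at most $d$, the same quantity is at most $d\log(1+n)$.

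Part (iii). We have $|\pi_j|\le2$ and $0\le\mathcal L\le1$. As functions of $s$, they have Lipschitz constants $\sqrt2/B$ and $1/B$. The vote is therefore $4n/(\lambda B)$-Lipschitz in $p$, and bisection needs $O(\log n)$ steps.

The weights are affine in $s$, so two matrix–vector products determine them for every $p$. Each bisection step then costs $O(n)$, counting evaluations of $\exp$ and $s(\cdot)$ as single operations. The inverse Gram matrix is updated in $O(n^2)$ operations per observation. The stated costs follow. ■

**Proof of Proposition 4.** We use one consequence of Pinsker's inequality. If two distributions have Kullback–Leibler divergence at most $1/2$, every test between them has average error probability at least $1/4$.

Part (i). Let $\rho=\sqrt{d/n}$, and draw $\theta$ uniformly from $\{-\rho,\rho\}^d$, so that $\|\theta\|\le1$. Let $X$ be uniform on the standard basis vectors, with $\Pr(Y=1|X)=\Lambda(\theta'X)$. The score $\theta'X$ is optimal among all rules.

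Changing the sign of one coordinate of $\theta$ changes the law of the sample by a divergence of $(n/d)\rho\tanh(\rho/2)\le1/2$. Consider a new case in which $X$ is the $j$th basis vector and $|\varepsilon|\le\rho/2$. The optimal action is the sign of $\theta_j$, and the other action loses at least $\lambda\rho/2$ in conditional expectation. Averaged over $\theta$, any method takes the other action with probability at least $1/4$. Since $\Pr(|\varepsilon|\le\rho/2)\ge\underline f\rho$, the average regret is at least $\lambda\underline f\rho^2/8$.

Part (ii). Let $Y=1$ always, and let $X\in\{-1,1\}$ with $\Pr(X=1)=1/2\pm\rho$, where $\rho=1/(8\sqrt n)$. The divergence between the two sample laws is
$$2n\rho\log\frac{1+2\rho}{1-2\rho}\le\frac16 .$$

The function $V(t)=E[(1-c)1\{1/2+\varepsilon\le t\}]$ is nonnegative and nondecreasing. As $\sigma\to0$, we have $V(0)\to0$ and $V(1)\to1-\Lambda(1/2)>1/3$. Take $\sigma$ so small that $V(1)\ge1/3$ and $V(0)\le V(1)/8$.

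Suppose $\Pr(X=1)=1/2+\rho$. Up to a constant, the score $\theta X$ has utility
$$Q(\theta)=(\tfrac12+\rho)V(\theta)+(\tfrac12-\rho)V(-\theta).$$
Let $t\in[0,1]$. If $V(t)-V(-t)\ge V(1)/4$, then $Q(t)-Q(-t)\ge\rho V(1)/2$. Otherwise, $Q(-t)\le V(t)\le3V(1)/8$, whereas $Q(1)\ge V(1)/2$. In either case, the coefficient $-t$ has regret at least $\rho V(1)/2$.

By symmetry, the same bound holds for every nonnegative coefficient under the other law. Regret within the model is never negative. So under one of the two laws, the expected regret is at least $\rho V(1)/8\ge1/(192\sqrt n)$. ■

**Proof of Proposition 6.** Fix $k\ge3$ and an $m$-tractable $F$. Suppose that (5) fails for a sequence of pairs $(v,\delta)$ with $\delta\to0$. We construct circuits of size $d^A$ that recover $S$ for infinitely many $d$, where $A$ depends only on $(m,q)$. The proposition follows by taking the $k$ that Assumption 3 supplies for this $A$.

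First, we embed the parity problem. Let $d=\lceil1/\delta\rceil$, $X=\zeta/\sqrt d$ and $c_0=-(v+k\delta/2)$. If $\Delta^k_\delta F(v)<0$, reverse all labels. The score
$$h(X)=\frac\delta2\sum_{j\in S}\zeta_j$$
has norm $\delta\sqrt{dk}/2$, which is at most one for small $\delta$.

Since $D-c=Y/2+(1/2-c)$ and $EY=0$, equation (1) gives, for any rule $a$,
$$\mathbb U(a)=\tfrac14E[Ya]+E\big[(\tfrac12-c)\big(1\{a=1\}-1\{c\le\tfrac12\}\big)\big].\tag{9}$$
The second term is never positive.

Let $N$ be the number of $j\in S$ with $\zeta_j=1$. Then $h(X)-c_0=v+N\delta$ and $\prod_{j\in S}\zeta_j=(-1)^{k-N}$. For the rule induced by $h$, the first term in (9) is therefore
$$\tfrac12E[Y\,F(v+N\delta)]=2^{-k-2}\,|\Delta^k_\delta F(v)| .$$
For this rule, the indicators in the second term differ only when $\varepsilon\in(v,v+k\delta]$. On that event $|c-1/2|\le k\delta/8$, because the logistic function is $1/4$-Lipschitz. As (5) fails, for large $d$,
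$$\mathbb U(h)\ge2^{-k-2}|\Delta^k_\delta F(v)|-\frac{k\delta}8[F(v+k\delta)-F(v)]\ge2^{-k-2}\delta^q\ge2d^{-q-1}.$$

Second, we obtain a predictor of the label. Run the circuit of Definition 5 with $n=\lceil d^{m(m+q+2)}\rceil$. Its expected regret is at most $Cd^{-q-2}\le d^{-q-1}$ for large $d$. By (9), its action $\hat a$ on a new example satisfies
$$E[Y\hat a]\ge4d^{-q-1}\quad\text{for every }S.$$

The shocks are independent of $S$ and of all the examples. We can therefore fix their values so that this inequality still holds on average over $S$, and build those values into the circuit. Next, apply one uniformly random permutation of the coordinates to all $n+1$ examples in a run. The inequality then holds again for every $S$.

Third, we recover $S$. For a coordinate $j$, replace $\zeta_j$ in every example by a fresh random sign. If $j\notin S$, the distribution of the examples is unchanged. If $j\in S$, the labels become fair signs independent of the modified predictors, so $E[Y\hat a]=0$.

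Average $Y\hat a$ over $d^{2q+3}$ independent runs and compare the result with $2d^{-q-1}$. By Hoeffding's inequality, this decides whether $j\in S$ with error probability at most $\exp(-2d)$. Doing so for every $j$ recovers $S$ with probability tending to one.

The procedure makes $d^{2q+4}$ runs. Each uses a circuit of size at most $C(nd)^m$ and overhead polynomial in $nd$. For large $d$, the total size is at most $d^A$ with $A$ depending only on $(m,q)$. ■

**Proof of Theorem 7.** For a compact interval $J$, let $\omega_j(\delta)$ be the supremum of $|\Delta^j_{\delta'}F(v)|$ over $0<\delta'\le\delta$ and $[v,v+j\delta']\subseteq J$. Marchaud's inequality (DeVore and Lorentz (1993), Chapter 2, Theorem 8.1) states that, for continuous $F$ and $1\le j<k$,
$$\omega_j(\delta)\le C_{k,J}\,\delta^j\Big[\sup_J|F|+\int_\delta^{|J|}\frac{\omega_k(\tau)}{\tau^{j+1}}\,d\tau\Big].\tag{10}$$

Part (i). Apply Proposition 6 with $q=3$. If $F$ had a jump at $v\in(-1,1)$, then $|\Delta^k_\delta F(v-\delta/2)|$ would converge to the size of the jump, contradicting (5). So $F$ is continuous on $(-1,1)$. On any compact $J\subset(-1,1)$, (5) gives
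$$\omega_k(\delta)\le2^kk\delta\,\omega_1(k\delta)+\delta^3\quad\text{for small }\delta.\tag{11}$$

We alternate between (11) and (10). Since $\omega_1\le1$, we first get $\omega_k=O(\delta)$, and so $\omega_1=O(\delta\log(1/\delta))$. This gives $\omega_k=O(\delta^2\log(1/\delta))$, and so $\omega_1=O(\delta)$. This in turn gives $\omega_k=O(\delta^2)$, and so $\omega_2=O(\delta^2\log(1/\delta))$.

Thus $F$ is locally Lipschitz, with a derivative $f$ almost everywhere. Put $H_\delta(v)=[F(v+\delta)-F(v)]/\delta$. Then
$$H_{2\delta}(v)-H_\delta(v)=\frac{\Delta^2_\delta F(v)}{2\delta},\qquad H_\delta(v+\delta)-H_\delta(v)=\frac{\Delta^2_\delta F(v)}{\delta}.$$
Summing the first identity over dyadic scales gives $|H_\delta-f|=O(\delta\log(1/\delta))$ at all points of differentiability, uniformly on compact subintervals. By the second identity, the values of $f$ at two such points a distance $\delta$ apart differ by $O(\delta\log(1/\delta))$. So $f$ has a continuous version with the stated modulus.

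Finally, suppose $F(v)=0$. Apply Proposition 6 with an arbitrary $q$ at the point $v-(k-1)\delta$. It gives $F(v+\delta)\le2^kk\delta F(v+\delta)+\delta^q$, so $F(v+\delta)\le2\delta^q$ for small $\delta$.

Part (ii). Let $k=k(m,3)$, which does not depend on $\sigma$. By part (i), applied for every $\sigma$, $F_0$ has a continuous density on $\mathbb R$.

Fix a compact interval $J$, let $L=\max_Jf_0$, and now let $\omega_j$ refer to $F_0$ on $J$. Whenever $\sigma J\subset(-1,1)$, applying (5) to $F_0(\cdot/\sigma)$ with step $\sigma\delta$ gives
$$\omega_k(\delta)\le2^kk^2\sigma L\delta^2+\delta^3\quad\text{for all sufficiently small }\delta .$$
Divide by $\delta^2$, let $\delta\to0$, and then let $\sigma\to0$. This yields $\omega_k(\delta)=o(\delta^2)$. If $k>3$, inequality (10) then gives $\omega_3(\delta)=o(\delta^2)$.

If $f_0$ has one-sided derivatives $f'_-$ and $f'_+$ at $v$, expanding $F_0$ on each side of $v$ gives
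$$\Delta^3_\delta F_0(v-\delta)=\tfrac12(f'_+-f'_-)\delta^2+o(\delta^2).$$
Hence $f'_+=f'_-$. ■

**Proof of Corollary 8.** Suppose (a) holds. By Theorem 7(ii), the density has a continuous version. In both the log-concave and the piecewise $C^1$ case, this version has finite one-sided derivatives everywhere, and Theorem 7(ii) shows that they agree. A continuous piecewise $C^1$ function with matching derivatives is $C^1$. A differentiable concave function is also $C^1$, and this applies to the logarithm of a positive log-concave density. So (b) holds.

Suppose (b) holds. Then Assumption 2 holds with $w(v,\gamma)=f_0(v/\sigma)/\sigma$, and Theorem 2 gives the regret bound. It remains to check finite precision.

With $\mu=1$, the matrices to be inverted have eigenvalues in $[1,2n+1]$. The vote can therefore be computed to within $1/(4n)$ in a number of bit operations polynomial in $nd$, with an absolute exponent. Accept a candidate $p$ whenever the computed vote is at most $1/(2n)$ in absolute value. Otherwise its computed sign is correct, and the search proceeds as before. Thus (4) still holds. Reading the new shock and the score to accuracy $1/n$ changes the action with probability $O(1/n)$. This proves (a). ■
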